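# On the Model Size of $L_2$-Regularized Linear Classification: Random Margins Make Logistic Regression Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimum of an $L_2$-regularized support vector machine (SVM) on sparse data can contain zeros, whereas that of logistic regression is in general fully dense. We show that one problem can have both guaranteed sparsity and the accuracy of logistic regression. It is the hinge-loss SVM with the constant margin 1 replaced by independent logistic random variables, drawn once before training. For every data set we prove an exact identity: at the optimum, the expected logistic loss equals the expected hinge loss plus the expected number of instances lying on their margins. We then bound the number of support vectors independently of the dimension. Consequently, a one-versus-rest model has expected size $O(s\cdot\mathrm{nnz}(Y))$, where $s$ bounds the nonzeros per instance and $Y$ is the label matrix. Every fixed convex decreasing loss can need quadratically more. The trade-off between size and accuracy is optimal up to a constant. For softmax regression with $C=1$ and unit-length instances, the expected model size is at most three times that of the data, for any number of classes.

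## 1 INTRODUCTION

Storage is a main obstacle to using linear models with millions of labels. Given $\ell$ instances $x_i\in\mathbb R^n$ with labels $y_i\in\{+1,-1\}$, each classifier is the minimizer $w^*$ of

$$f(w)=\frac12w^Tw+C\sum_{i=1}^{\ell}\xi(y_iw^Tx_i).\tag{1}$$

We write $f^*=f(w^*)$. Throughout, $\|x_i\|\le R$ and each $x_i$ has at most $s$ nonzeros.

Following Moore and DeNero (2011), Lin et al. (2026) observe that an SVM weight vanishes when its feature occurs in no support vector. They certify such zeros after training and show that a suitable solver saves about half of the storage. They also find that the logistic loss gives fully dense models, and that the hinge loss gives the smallest models but lower precision. This agrees with Bartlett and Tewari (2007): for a large family of convex losses, instances become support vectors wherever the loss can estimate class probabilities. Two questions remain.

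**(RQ 1)** Can the exact optimum of an $L_2$-regularized problem be guaranteed, before training, to have a size governed by the nonzeros of the data rather than by labels times features?

**(RQ 2)** If so, must we give up the probability estimates of logistic regression?

We answer yes to the first and no to the second. Our device is to draw the margins of an SVM at random, without looking at the data.

- **Accuracy.** The exact optimum of this SVM solves logistic regression up to an expected error of $C$ per support vector lying on its margin (Theorem 4.1). Using $K$ margins per instance divides this price by $K$. Nothing is assumed about the data.
- **Theoretical sparsity.** For constant $C$, $R$ and $K$, a label with $p$ positive instances has $O(p)$ support vectors in expectation, however many negatives and features there are (Theorem 5.1). No method has a better worst-case trade-off between size and error (Theorem 5.2). We also treat softmax regression (Theorem 5.3).
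- **Numerical sparsity.** Any solver that reaches a constant duality gap realizes these size bounds up to a constant factor (Theorem 6.1).

Earlier counts of support vectors are mostly asymptotic (Steinwart, 2003) or depend on the dimension, and in high dimension every instance may be a support vector (Hsu et al., 2021). Sparse *approximate* solutions can be obtained by greedy methods (Clarkson, 2010; Cotter et al., 2013). Yen et al. (2016, 2017) add an $L_1$ penalty, and we borrow from the latter work the idea of controlling $\|\alpha\|_1$ by the number of positives. Our bounds instead concern the *exact* optimum of a problem with only an $L_2$ regularizer.

The closest statistical work is local case-control sampling (Fithian and Hastie, 2014). It keeps each instance with the probability that a pilot model assigns to the wrong label. Our support vectors follow a similar rule, but there is no pilot and the guarantees are not asymptotic. Sampling bounds for regularized classification (Alishahi et al., 2026) grow with the inverse regularization strength, which is of order $C\ell$ in (1).

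Writing the logistic and softmax losses as expected maxima is classical (see Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012). Our contribution is to determine what happens when the noise is frozen and the optimizer is allowed to adapt to it.

**Paper organization.** Section 2 shows that fixed losses cannot answer (RQ 1). Section 3 introduces random margins, and Section 4 analyzes accuracy and sparsity. Section 5 treats extreme classification, Section 6 treats numerical solutions, and Section 7 concludes. Proofs are in Appendix A. Appendix B gives tight bounds for approximating the L1- and L2-loss SVM.

## 2 A MOTIVATING EXAMPLE: NO FIXED LOSS GUARANTEES A SMALL MODEL

Consider $\ell\ge2$ instances and $\ell$ labels, where instance $i$ has only feature $i$ and only label $i$. We append a constant bias feature $B\ge0$, so $x_i=(e_i,B)$, and solve (1) once per label.

**Proposition 2.1.** *Let $\xi:\mathbb R\to\mathbb R$ be convex, nonincreasing, and not minimized at $0$. For every $C>0$ and $B\ge0$, all $\ell^2$ feature weights of this model are nonzero.*

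The data have size $O(\ell)$, yet the hinge, squared hinge and logistic losses all give a model of size $\ell^2$. Changing the solver cannot help, because the exact optimum is dense. On the same data with $C=1$ and $B^2\ge\log\ell\ge1$, Theorem 5.1 gives an exact optimum with at most $14\ell$ feature weights in expectation.

## 3 SUPPORT VECTOR MACHINES WITH RANDOM MARGINS

### 3.1 Preliminary: Primal and Dual Problems

Except in Proposition 2.1 and Appendix B, we take $\xi(z)=\log(1+e^{-z})$ and put $g(z)=-\xi'(z)=1/(1+e^z)$. A standard logistic variable $m$ has density $g(1-g)$ and satisfies

$$\mathbb P(m>z)=g(z),\qquad \mathbb E(m-z)_+=\xi(z).\tag{2}$$

Fix an integer $K\ge1$ and draw independent standard logistic margins $m_{ir}$. Let $\tilde w$ minimize

$$\tilde f(w)=\frac12w^Tw+\frac CK\sum_{i=1}^{\ell}\sum_{r=1}^K\bigl(m_{ir}-y_iw^Tx_i\bigr)_+.\tag{3}$$

All expectations are over the margins. By (2), $\mathbb E\tilde f(w)=f(w)$ for each fixed $w$, so

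$$\tfrac12\mathbb E\|\tilde w\|^2\le\mathbb E\tilde f(\tilde w)\le\mathbb E\tilde f(w^*)=f^*.\tag{4}$$

We call $u=(i,r)$ a *term* and write $a_u=y_ix_i$, $z_u=a_u^T\tilde w$ and $c=C/K$. The dual of (3) is

$$\max_{0\le\alpha\le c}\ m^T\alpha-\frac12\alpha^TQ\alpha,\qquad Q_{uv}=a_u^Ta_v.\tag{5}$$

Dual coordinate descent (Hsieh et al., 2008) applies after replacing the constant 1 in its gradient by $m_u$. Define the free and the bounded support vectors by

$$F=\{u\mid z_u=m_u\},\qquad U=\{u\mid z_u<m_u\}.$$

Every dual optimum has $\alpha_u=c$ on $U$, has $\alpha_u=0$ outside $F\cup U$, and satisfies $\tilde w=\sum_u\alpha_ua_u$. Hence

$$\mathrm{nnz}(\tilde w)\le s\,|F\cup U|.\tag{6}$$

### 3.2 The Effect of One Margin

Fix a term $u$ and all margins except $m_u$. Let $h$ be $\tilde f$ with term $u$ removed. Let $w^0$ and $w^1$ minimize $h(w)$ and $h(w)-c\,a_u^Tw$, respectively. The numbers $z^0=a_u^Tw^0$ and $z^1=a_u^Tw^1$ do not depend on $m_u$.

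**Lemma 3.1.** *We have $z^0\le z^1$ and*

$$z_u=\min\{\max\{m_u,z^0\},z^1\}.$$

*Almost surely, the vectors $\{a_u\}_{u\in F}$ are linearly independent, and every dual optimum has $0<\alpha_u<c$ for all $u\in F$.*

## 4 THEORETICAL ANALYSIS OF ACCURACY AND SPARSITY

Inequality (4) does not bound $f(\tilde w)$, because $\tilde w$ has adapted to the margins. The cost of this adaptation can be computed exactly.

**Theorem 4.1.** *For every data set, $C>0$ and $K\ge1$,*

$$\mathbb Ef(\tilde w)=\mathbb E\tilde f(\tilde w)+\frac CK\,\mathbb E|F|\ \le\ f^*+\frac CK\,\mathbb E|F|.\tag{7}$$

The inequality is sharp. For $K=1$ and a single instance whose norm tends to infinity, $f^*\to0$, $\mathbb E|F|\to1/2$ and $\mathbb Ef(\tilde w)\to C/2$. The identity is related to Stein-type formulas in which degrees of freedom count interpolated points (Li et al., 2007). Here, however, it links two different losses and needs no statistical model.

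It remains to count support vectors. Raising the margin of a free support vector raises its dual variable at a definite rate. Under a margin distribution with an exponential tail, a term that is often free must therefore carry substantial dual weight. The next lemma makes this precise using a version of the *span* of Vapnik and Chapelle (2000).

**Lemma 4.2.** *Let $P\subseteq\mathbb R_+^N$ be a nonempty polyhedron and let $Q$ be positive semidefinite, with $P$ bounded or $Q$ positive definite. Let $\alpha=\alpha(m)$ be a measurable maximizer of $m^T\alpha-\frac12\alpha^TQ\alpha$ over $P$. Define*

$$S_u^2=\inf\{d^TQd\mid d_u=1,\ \alpha\pm\tau d\in P\text{ for some }\tau>0\},$$

*with $\inf\emptyset=\infty$. Suppose $m_u$ is independent of the other coordinates and, on an open interval $I$, has a density at most $\lambda\,\mathbb P(m_u>t)$ at each $t\in I$. Then*

$$\mathbb E\bigl[\mathbf 1\{m_u\in I\}/S_u^2\bigr]\le\lambda\,\mathbb E\alpha_u.$$

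Logistic margins satisfy the hypothesis with $I=\mathbb R$ and $\lambda=1$. Let $X$ denote the data matrix.

**Theorem 4.3.** *For every data set,*

$$\mathbb E|F|\le\min\{\operatorname{rank}X,\ CR^2\ell,\ 3R^2f^*\},\qquad \mathbb E|U|\le Kf^*/C.$$

*Consequently,*

$$\mathbb Ef(\tilde w)\le\Bigl(1+\frac{3CR^2}{K}\Bigr)f^*,\qquad \mathbb E\,\mathrm{nnz}(\tilde w)\le s\Bigl(\frac KC+3R^2\Bigr)f^*.$$

We can now address (RQ 2). Let $q_i^*=g(y_ix_i^Tw^*)$ and $\tilde q_i=g(y_ix_i^T\tilde w)$ be the probabilities that the two models assign to the wrong label. Write KL for the Kullback–Leibler divergence between Bernoulli laws.

**Corollary 4.4.** *Let $K=1$, $\Phi=\mathbb E|F|$ and $N^*=\sum_iq_i^*$. Then*

$$\mathbb E\sum_i\mathrm{KL}(q_i^*\,\|\,\tilde q_i)\le\Phi,\qquad \bigl|\,\mathbb E|F\cup U|-N^*\bigr|\le2\sqrt{N^*\Phi}+2\Phi.$$

Only inner products enter these statements, so they also hold for kernels. The asymptotic theory of Bartlett and Tewari (2007) concerns bounded kernels and, in our normalization, $C\to0$. In that regime $\Phi/\ell\le CR^2\to0$.

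Suppose that the fitted probabilities of logistic regression converge, on average over an i.i.d. sample, to $\eta(x)=\mathbb P(y=1\mid x)$. Then so do those of $\tilde w$. By the law of large numbers, its expected fraction of support vectors tends to the population mean of $2\eta(1-\eta)$. This is at most twice the Bayes error, which is the limiting fraction for the ordinary hinge-loss SVM under the conditions of Steinwart (2003). Thus the conflict between sparsity and probability estimation disappears once the loss may vary randomly across instances.

## 5 MODEL SIZE IN EXTREME CLASSIFICATION

### 5.1 One-versus-rest: Size Proportional to the Number of Positives

In Sections 5.1 and 5.2, each instance has an appended bias feature $B>0$. The quantities $R$, $s$ and $\mathrm{nnz}(w)$ refer to the other features only.

**Theorem 5.1.** *Let $\ell\ge3$ and $B^2\ge(\log\ell)/C$. For every binary problem with $p\ge1$ positive instances,*

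$$\mathbb E|F\cup U|\le7(K+CR^2)\,p,\qquad \mathbb Ef(\tilde w)-f^*\le\frac CK\,(2+5CR^2p).$$

*Hence, if every label has a positive instance, the one-versus-rest model $\tilde W$ satisfies*

$$\mathbb E\,\mathrm{nnz}(\tilde W)\le7(K+CR^2)\,s\cdot\mathrm{nnz}(Y),$$

*where $\mathrm{nnz}(Y)$ is the number of positive instance–label pairs.*

This answers (RQ 1). Neither the number of features nor the number of negatives appears in the bound, even logarithmically.

The sparsity is also in the instances. Deleting an instance that has no term in $F\cup U$ leaves $\tilde w$ exactly unchanged. So deleting a uniformly random instance alters at most $7(K+CR^2)\,\mathrm{nnz}(Y)/\ell$ classifiers in expectation.

### 5.2 Optimality of the Trade-off

**Theorem 5.2.** *For all $B,C,R>0$ and integers $p,s\ge1$ and $K\ge\max\{2,CR^2\}$, there is a data set with $p$ positives and the following property. Every random vector $w$ with $\mathbb E\,\mathrm{nnz}(w)\le Ksp/2$ satisfies*

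$$\mathbb Ef(w)-f^*\ge\frac{C^2R^2p}{16K}.$$

Suppose $CR^2\ge1$ and $0<\delta\le Cp/64$, and apply Theorems 5.1 and 5.2 with $K$ of order $C^2R^2p/\delta$. The worst-case number of weights needed for error $\delta$ is then $\Theta(sC^2R^2p^2/\delta)$. Random margins attain this order, although the lower bound also covers pruning, $L_1$ penalties and every other data-dependent method.

### 5.3 Softmax Regression: Size Proportional to the Data

Now let $y_i\in\{1,\dots,L\}$ with $L\ge2$, let $W=[w_1,\dots,w_L]$, and put $z_{ik}(W)=(w_k-w_{y_i})^Tx_i$. Softmax regression minimizes

$$f(W)=\frac12\|W\|_F^2+C\sum_i\log\sum_ke^{z_{ik}(W)}.$$

Draw independent standard Gumbel variables $G_{irk}$, whose mean is Euler's constant $\gamma$. Let $\tilde W$ minimize

$$\tilde f(W)=\frac12\|W\|_F^2+\frac CK\sum_{i=1}^{\ell}\sum_{r=1}^K\Bigl(\max_k\{G_{irk}+z_{ik}(W)\}-\gamma\Bigr).\tag{8}$$

This is the SVM of Crammer and Singer (2001) with random margins. Let $T_u$ be the set of classes attaining the maximum in term $u=(i,r)$ at $\tilde W$. Write $H_t=1+\frac12+\dots+\frac1t$, with $H_0=0$.

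**Theorem 5.3.** *For every data set and every $L$,*

$$\mathbb Ef(\tilde W)=\mathbb E\tilde f(\tilde W)+\frac CK\sum_u\mathbb EH_{|T_u|-1}\ \le\ f^*+\frac{CR^2}{K}\min\{C\ell,\,6f^*\},\tag{9}$$

$$\mathbb E\,\mathrm{nnz}(\tilde W)\le(1+K+CR^2)\,\mathrm{nnz}(X).\tag{10}$$

For $K=C=R=1$, the exact optimum has at most $3\,\mathrm{nnz}(X)$ nonzeros in expectation, out of $nL$ entries.

## 6 SPARSITY OF NUMERICAL SOLUTIONS

Lin et al. (2026) stress that a solver may fail to reproduce the zeros of the optimum. We combine their duality-gap test with random margins to guarantee how many zeros are found.

Fix $\Delta>0$. Run any solver for (3) until it gives a vector $\bar w$ and a feasible point of (5) whose duality gap $\Gamma$ satisfies $\sqrt{2\Gamma}\,\max_u\|a_u\|\le\Delta$. Let

$$\bar S=\{u\mid a_u^T\bar w\le m_u+\Delta\},$$

and set to zero every weight whose feature occurs in no term of $\bar S$. At most $s|\bar S|$ nonzero weights remain.

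**Theorem 6.1.** *We have $F\cup U\subseteq\bar S$, so every removed weight is zero in $\tilde w$. Moreover,*

$$\mathbb E|\bar S|\le e^{2\Delta}\,\mathbb E|F\cup U|,\qquad \mathbb P(\bar S\ne F\cup U)\le(e^{2\Delta}-1)\,\mathbb E|F\cup U|.$$

In particular, the removal never increases the distance to $\tilde w$.

## 7 CONCLUSIONS

An SVM with logistic margins approximates logistic regression on every data set, with an error bounded by its number of free support vectors. Its exact optimum has optimal worst-case size for that error, and its size in extreme classification is governed by the nonzeros of the data. The guarantees are in expectation and concern the training objective. We have run no experiments, so the effect on test precision and the best practical choice of $K$ remain to be measured.

## A PROOFS

### A.1 Proof of Proposition 2.1

Consider label 1 and let $z_i=y_ix_i^Tw^*$. Optimality gives $w^*=\sum_i\alpha_iy_ix_i$ with $\alpha_i\in-C\,\partial\xi(z_i)$. Thus $\alpha_i\ge0$ and $w_i^*=y_i\alpha_i$. No $z\le0$ minimizes $\xi$, so $\alpha_i=0$ requires $z_i>0$.

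By uniqueness and symmetry, $\alpha_2=\dots=\alpha_\ell$. If these vanish, then $z_2=-B^2\alpha_1\le0$. If $\alpha_1=0$, then $z_1=-B^2(\ell-1)\alpha_2\le0$. Both cases are contradictions. ∎

### A.2 Proof of Lemma 3.1

Adding $h(w^0)\le h(w^1)$ and $h(w^1)-cz^1\le h(w^0)-cz^0$ gives $z^0\le z^1$. There are three cases.

- If $m_u\le z^0$, then $\tilde f\ge h$ with equality at $w^0$. So $\tilde w=w^0$.
- If $m_u\ge z^1$, then $\tilde f(w)\ge h(w)+c(m_u-a_u^Tw)$ with equality at $w^1$. So $\tilde w=w^1$.
- Let $z^0<m_u<z^1$. If $z_u>m_u$, then $\tilde f=h$ near $\tilde w$. Convexity gives $\tilde w=w^0$, so $z_u=z^0<m_u$, a contradiction. Likewise, $z_u<m_u$ gives $\tilde w=w^1$ and a contradiction. Hence $z_u=m_u$.

Almost surely $m_u\notin\{z^0,z^1\}$, and then $u\in F$ implies $z^0<z_u<z^1$. By the optimality conditions, $\alpha_u=0$ would give $\tilde w=w^0$, and $\alpha_u=c$ would give $\tilde w=w^1$. Hence $0<\alpha_u<c$.

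Finally, fix a set $S$ of terms whose vectors are linearly dependent. If $F=S$, then $(m_u)_{u\in S}$ lies in the proper subspace $\{(a_u^Tw)_{u\in S}\mid w\in\mathbb R^n\}$. This has probability zero, and there are finitely many $S$. ∎

### A.3 Proof of Theorem 4.1

Condition on all margins except $m_u$. By Lemma 3.1, $(m_u-z_u)_+=(m_u-z^1)_+$, whose mean is $\xi(z^1)$. The same lemma gives

$$\xi(z_u)-\xi(z^1)=\int_{z_u}^{z^1}g(t)\,dt=\int_{z^0}^{z^1}g(t)\,\mathbf 1\{m_u<t\}\,dt.$$

The mean of the right side is $\int_{z^0}^{z^1}g(1-g)\,dt$. Since $g(1-g)$ is the density of $m_u$, this is the conditional probability that $u\in F$. Therefore

$$\mathbb E\,\xi(z_u)=\mathbb E(m_u-z_u)_++\mathbb P(u\in F).$$

Multiply by $c$, sum over $u$, and add $\frac12\mathbb E\|\tilde w\|^2$. This gives the identity in (7), and (4) gives the inequality. ∎

### A.4 Proof of Lemma 4.2

Fix the other coordinates. Let $V(t)$ be the optimal value and $\alpha(t)$ the maximizer when $m_u=t$. The function $V$ is convex and $\alpha_u(t)\in\partial V(t)$. Hence $\alpha_u$ is nondecreasing and differentiable almost everywhere. At a point $t$ of differentiability,

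$$V(t+\delta)=V(t)+\delta\alpha_u(t)+\tfrac12\delta^2\alpha_u'(t)+o(\delta^2).$$

Let $d$ be admissible in the definition of $S_u$, and let $q>d^TQd$. Both $\pm d$ are feasible directions, so the objective has zero derivative along $d$ at $\alpha(t)$. For small $\delta$, the feasible point $\alpha(t)+(\delta/q)d$ gives

$$V(t+\delta)\ge V(t)+\delta\alpha_u(t)+\frac{\delta^2}{q}-\frac{\delta^2\,d^TQd}{2q^2}\ge V(t)+\delta\alpha_u(t)+\frac{\delta^2}{2q}.$$

Thus $\alpha_u'(t)\ge1/S_u^2$ for almost every $t$. By the density bound and Tonelli's theorem,

$$\mathbb E\,\frac{\mathbf 1\{m_u\in I\}}{S_u^2}\le\lambda\int\alpha_u'(t)\,\mathbb P(m_u>t)\,dt=\lambda\,\mathbb E\int_{-\infty}^{m_u}\alpha_u'(t)\,dt\le\lambda\,\mathbb E\alpha_u.$$

The last step holds because $\alpha_u$ is nonnegative and nondecreasing, even if it has jumps. Averaging over the other coordinates finishes the proof. ∎

### A.5 Proof of Theorem 4.3

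Lemma 3.1 gives $|F|\le\operatorname{rank}X$ almost surely. It also shows that $d=e_u$ is admissible for $u\in F$, so $S_u^2\le R^2$. Lemma 4.2 yields

$$\mathbb E|F|\le R^2\,\mathbb E\|\alpha\|_1.$$

Clearly $\|\alpha\|_1\le C\ell$. For the other bound, put $z_u^*=a_u^Tw^*$. Convexity gives $\xi(z)\ge\log2-z/2$, so $(1-z)_+\le2\xi(z)$. Hence $\alpha_u\le\alpha_uz_u^*+2c\,\xi(z_u^*)$, and summing gives

$$\|\alpha\|_1\le\tilde w^Tw^*+2c\sum_u\xi(z_u^*)\le\tfrac12\|\tilde w\|^2+2f^*.$$

By (4), $\mathbb E\|\alpha\|_1\le3f^*$.

Given the other margins, $u\in U$ has probability $g(z^1)$. Since $\xi=-\log(1-g)\ge g$, this is at most $\xi(z^1)$, the conditional mean of $(m_u-z_u)_+$. Thus $c\,\mathbb E|U|\le\mathbb E\tilde f(\tilde w)\le f^*$. The consequences follow from (6) and (7). ∎

### A.6 Proof of Corollary 4.4

Using $\log(1-g(z))=-\xi(z)$ and $\log g(z)=-z-\xi(z)$, we get

$$\mathrm{KL}(g(z^*)\,\|\,g(z))=\xi(z)-\xi(z^*)-\xi'(z^*)(z-z^*).$$

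Since $\nabla f(w^*)=0$, it follows that

$$f(\tilde w)-f^*=\tfrac12\|\tilde w-w^*\|^2+C\sum_i\mathrm{KL}(q_i^*\,\|\,\tilde q_i).$$

The first claim now follows from (7).

Let $\tilde N=\mathbb E\sum_i\tilde q_i$. The Hellinger bound $(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ and the triangle inequality in $L^2$ give $|\sqrt{\tilde N}-\sqrt{N^*}|\le\sqrt\Phi$. Hence $|\tilde N-N^*|\le2\sqrt{N^*\Phi}+\Phi$.

By Lemma 3.1, $g(z^1)\le g(z_u)\le g(z^0)$. The outer quantities are the conditional probabilities of $u\in U$ and of $u\in F\cup U$. Therefore $\mathbb E|U|\le\tilde N\le\mathbb E|F\cup U|=\mathbb E|U|+\Phi$, which proves the second claim. ∎

### A.7 Proof of Theorem 5.1

We first bound the dual weight. Put $b=\log\ell\ge1$. Evaluating $f$ at the vector whose only nonzero entry is the bias weight $-b/B$ gives

$$f^*\le\frac{b^2}{2B^2}+C\bigl(pb+\ell\,\xi(b)\bigr)\le\frac{b^2}{2B^2}+C(pb+1).$$

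As $B^2\ge b/C$, we obtain $2f^*/B^2\le C^2(2p+3)$.

Write $x_u,y_u$ for the instance and label of term $u$. The bias weight of $\tilde w$ equals $B\sum_uy_u\alpha_u$, so

$$\|\alpha\|_1=2\sum_{u:\,y_u=1}\alpha_u-\sum_uy_u\alpha_u\le2Cp+\|\tilde w\|/B.$$

By (4) and Jensen's inequality,

$$\mathbb E\|\alpha\|_1\le C\bigl(2p+\sqrt{2p+3}\bigr)\le5Cp.$$

In particular, $\mathbb E|U|\le5Kp$.

Next we bound $k=|F|$ using directions that cancel the bias. Suppose $k\ge2$, and let $\bar x$ be the mean of $x_u$ over $F$. For $u\in F$, Lemma 3.1 shows that

$$d=e_u-\frac{y_u}{k-1}\sum_{v\in F\setminus\{u\}}y_ve_v$$

is admissible. It satisfies $\sum_vd_va_v=y_u\frac{k}{k-1}(x_u-\bar x)$, whose bias coordinate is zero. Hence $\sum_{u\in F}S_u^2\le k^3R^2/(k-1)^2$. By the Cauchy–Schwarz inequality,

$$\sum_u\frac1{S_u^2}\ge\frac{(k-1)^2}{kR^2}\ge\frac{k-2}{R^2}.$$

The final bound is trivial for $k\le1$. Lemma 4.2 therefore gives $\mathbb E|F|\le2+5CR^2p$. Since $2\le2Kp$, the claims follow from (6), (7) and summation over labels. ∎

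### A.8 Proof of Theorem 5.2

Take $p$ positives having only the bias feature. Take $Kp$ negatives, each having in addition $s$ features of value $R/\sqrt s$ that occur nowhere else.

Optimality gives $w^*=\sum_i\alpha_iy_ix_i$ with $\alpha_i=Cg(y_ix_i^Tw^*)$. By symmetry these take one value $\alpha_+$ on positives and one value $\alpha_-$ on negatives. With $b=B^2p(\alpha_+-K\alpha_-)$,

$$\alpha_+=Cg(b),\qquad\alpha_-=Cg(R^2\alpha_--b).$$

We claim that $\alpha_-\ge C/(2K)$. If $b\le0$, then $K\alpha_-\ge\alpha_+\ge C/2$. If $b>0$ and the claim fails, then $R^2\alpha_-\le1/2$. This gives $\alpha_-\ge Cg(1/2)>C/4\ge C/(2K)$, a contradiction.

Thus each of the $Ksp$ feature weights has square at least $C^2R^2/(4K^2s)$. By strong convexity,

$$f(w)-f^*\ge\tfrac12\|w-w^*\|^2\ge\frac{C^2R^2}{8K^2s}\bigl(Ksp-\mathrm{nnz}(w)\bigr).$$

Taking expectations completes the proof. ∎

### A.9 Proof of Theorem 5.3

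For fixed numbers $z_k$, the variable $\max_k(G_k+z_k)$ is a standard Gumbel variable shifted by $\log\sum_ke^{z_k}$. Hence $\mathbb E\tilde f(W)=f(W)$. Each bracket in (8) is at least $G_{iry_i}-\gamma$, which has mean zero, so (4) remains valid.

**The identity.** We adapt the scaling argument behind the gamma-type results of Møller and Zuyev (1996). Fix $u=(i,r)$ and the noise of all other terms. Let $h$ be $\tilde f$ without term $u$. The variables $\rho_k=e^{-G_{uk}}$ are independent standard exponentials.

Fix a nonempty $T\subseteq\{1,\dots,L\}$. For $\rho_T\in(0,\infty)^T$, let $W_T$ minimize

$$h(W)+c\max_{k\in T}\{z_{ik}(W)-\log\rho_k\},\tag{11}$$

and let $\mu$ be the value of this maximum at $W_T$. Let $A_T$ be the set of $\rho_T$ for which every $k\in T$ attains it. Define

$$\theta_k=e^{z_{ik}(W_T)-\mu}\quad(1\le k\le L),\qquad\Lambda=\sum_{k=1}^L\theta_k.$$

Multiplying $\rho_T$ by a positive constant only adds a constant to (11). So $A_T$ is a cone, and $\Lambda$ is positively homogeneous of degree one in $\rho_T$. On $A_T$ we have $\theta_k=\rho_k$ for $k\in T$.

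We have $T_u=T$ if and only if $\rho_T\in A_T$ and $\rho_k>\theta_k$ for all $k\notin T$, and in that case $\tilde W=W_T$. Indeed, under either condition, (8) and (11) agree up to a constant near the minimizer of one of them. Both are strongly convex, so their minimizers coincide.

Integrating out $\rho_k$ for $k\notin T$ shows that, on the event $T_u=T$, the vector $\rho_T$ has density $e^{-\Lambda}\mathbf 1_{A_T}$. By homogeneity, the set $\{\rho_T\in A_T\mid\Lambda\le t\}$ has volume $v\,t^{|T|}$. Here $v<\infty$, because $\Lambda\ge\sum_{k\in T}\rho_k$ on $A_T$.

Thus, whenever $T_u=T$ has positive probability, the conditional law of $\Lambda$ is Gamma with shape $|T|$ and rate one. Its logarithm has mean $H_{|T|-1}-\gamma$. On this event,

$$\log\Lambda=\log\sum_ke^{z_{ik}(\tilde W)}-\max_k\{G_{uk}+z_{ik}(\tilde W)\}.$$

Averaging over $T$ and the other noise, and summing over $u$, proves the identity in (9).

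**The size.** Let $a_{uk}=x_i(e_{y_i}-e_k)^T$. Up to a constant, the dual of (8) is

$$\max\ \sum_{u,k}\alpha_{uk}G_{uk}-\frac12\Bigl\|\sum_{u,k}\alpha_{uk}a_{uk}\Bigr\|_F^2\quad\text{subject to}\quad\alpha\ge0,\ \ \sum_k\alpha_{uk}=c\ \ \forall u.$$

Every dual optimum gives $\tilde W=\sum_{u,k}\alpha_{uk}a_{uk}$ and has $\alpha_{uk}=0$ for $k\notin T_u$.

Almost surely, $\alpha_{uk}>0$ for all $k\in T_u$. Otherwise $\tilde W$ would also solve the problem with class $k$ removed from term $u$, and $k$ would tie with another class there. That solution does not depend on $G_{uk}$, so such a tie has probability zero.

Let $t=|T_u|\ge2$ and $k\in T_u$. The direction that raises $\alpha_{uk}$ by 1 and lowers each other coordinate in $T_u$ by $1/(t-1)$ is admissible. Therefore

$$1/S_{uk}^2\ge\frac{t-1}{tR^2}.\tag{12}$$

The Gumbel law satisfies the hypothesis of Lemma 4.2 with $\lambda=1$, because $\rho e^{-\rho}\le1-e^{-\rho}$. Summing (12) over $k\in T_u$ gives

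$$\mathbb E(|T_u|-1)\le cR^2.\tag{13}$$

Instance $i$ contributes only to the columns of $\tilde W$ in $\{y_i\}\cup\bigcup_rT_{ir}$. By (13), their expected number is at most $1+K+CR^2$. This proves (10).

**The error.** Let $D=\sum_u\mathbb E(|T_u|-1)$. Since $H_t\le t$, it suffices to show $D\le R^2\min\{C\ell,6f^*\}$. The first bound follows from (13).

For the second, sum (12) only over $k\in T_u\setminus\{y_i\}$ and use $(t-1)^2/t\ge(t-1)/2$. Lemma 4.2 gives $D\le2R^2\,\mathbb E\sum_u\sum_{k\ne y_i}\alpha_{uk}$.

Let $W^*$ minimize $f$, and let $\xi_i^*$ be its loss on instance $i$. For $k\ne y_i$ we have $1+z_{ik}(W^*)\le2\xi(-z_{ik}(W^*))\le2\xi_i^*$. Because $\langle a_{uk},W^*\rangle=-z_{ik}(W^*)$,

$$\sum_u\sum_{k\ne y_i}\alpha_{uk}\le\langle\tilde W,W^*\rangle+2C\sum_i\xi_i^*\le\tfrac12\|\tilde W\|_F^2+2f^*.$$

By (4), the mean of the right side is at most $3f^*$. ∎

### A.10 Proof of Theorem 6.1

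Strong convexity and weak duality give $\|\bar w-\tilde w\|\le\sqrt{2\Gamma}$. Hence

$$F\cup U\subseteq\bar S\subseteq\{u\mid z_u\le m_u+2\Delta\}.$$

By Lemma 3.1, $z_u\ge z^0$, so membership in the last set implies $m_u\ge z^0-2\Delta$. Given the other margins, this has probability $g(z^0-2\Delta)\le e^{2\Delta}g(z^0)$. Since $g(z^0)$ is the conditional probability of $u\in F\cup U$, summing proves the first inequality. Markov's inequality applied to $|\bar S|-|F\cup U|$ proves the second. ∎

## B EXTENSION TO L1- AND L2-LOSS SUPPORT VECTOR CLASSIFICATION

Now let $\xi(z)=(1-z)_+^\nu$ with $\nu\in\{1,2\}$, let $0<\epsilon<1$, and let $\ell\ge3$. For $m\in[1,1+\epsilon]^\ell$, let $\tilde w$ minimize

$$\tilde f(w)=\tfrac12w^Tw+C\sum_i(m_i-y_iw^Tx_i)_+^\nu.$$

Every such choice of margins is accurate, because

$$f(\tilde w)\le\tilde f(\tilde w)\le\tilde f((1+\epsilon)w^*)\le(1+\epsilon)^2f^*.\tag{14}$$

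We determine how sparse the optimum can be made. Unlike in Theorem 4.3, a factor $\log\ell$ appears and cannot be removed.

### B.1 Upper Bound

We perturb by exponential variables, as Kelner and Spielman (2006) do for right-hand sides of linear programs.

**Theorem B.1.** *Let $m_i=1+\epsilon\min\{1,\rho_i/\log\ell\}$, where the $\rho_i$ are independent standard exponentials. For every data set,*

$$\mathbb E\,\mathrm{nnz}(\tilde w)\le s\Bigl(1+8\Bigl(R^2+\frac1C\Bigr)\frac{f^*\log\ell}{\epsilon}\Bigr).$$

*Proof.* For $\nu=1$, the dual is (5) with $c=C$, so $m^T\alpha=\tilde f(\tilde w)+\frac12\|\tilde w\|^2\le2\tilde f(\tilde w)$. For $\nu=2$, the dual has matrix $Q+\mathrm{Id}/(2C)$ and feasible set $\mathbb R_+^\ell$. Optimality along the ray through $\alpha$ then gives $m^T\alpha=2\tilde f(\tilde w)$. In both cases (14) yields $\|\alpha\|_1\le8f^*$.

Apply Lemma 4.2 with $I=(1,1+\epsilon)$ and $\lambda=(\log\ell)/\epsilon\ge1$. The expected number of margins outside $I$ is one.

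For $\nu=2$, each $\alpha_i>0$ has $S_i^2\le R^2+1/(2C)$. For $\nu=1$, each $0<\alpha_i<C$ has $S_i^2\le R^2$, and at most $8f^*/C$ coordinates equal $C$. In both cases,

$$\mathbb E\,\mathrm{nnz}(\alpha)\le1+8\lambda(R^2+1/C)f^*.$$

The claim follows from $\mathrm{nnz}(\tilde w)\le s\cdot\mathrm{nnz}(\alpha)$. ∎

With a bias feature equal to 1, the constant score $-1$ shows that $f^*\le\frac12+4Cp$. So for constant $C$ and $R$, the one-versus-rest model has expected size $O(s\cdot\mathrm{nnz}(Y)\log\ell/\epsilon)$.

### B.2 Lower Bound

**Theorem B.2.** *Let $\varphi\ge1$, $s\ge2$, $J=\lfloor\frac12\log_2\ell\rfloor$ and $k=\lfloor\varphi J/(4\epsilon)\rfloor$, and suppose $1\le k\le\sqrt\ell$. For every distribution of $m$ on $[1,1+\epsilon]^\ell$, there is a data set with $R^2\le2$ and $f^*\le\varphi$ such that*

$$\mathbb E\,\mathrm{nnz}(\tilde w)\ge(s-1)k/4.$$

*Proof.* We use a random data set. Choose $j$ uniformly from $\{1,\dots,J\}$, and select each index independently with probability $2^{-j}$. Let $\beta=(2\varphi)^{-1/2}$, and let feature 0 be shared by all instances.

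- If $i$ is selected, set $y_ix_i=\beta e_0+v_i$, where $v_i$ is a unit vector with $s-1$ nonzero features that occur nowhere else.
- Otherwise, set $y_ix_i=2\beta e_0$.

Then $R^2\le2$, and $f^*\le f(e_0/\beta)=\varphi$. By averaging, it suffices to prove the bound over this random data set for each fixed $m$.

Order the margins as $m_1\ge\dots\ge m_\ell$. Put

$$\tau=m_{k2^j},\qquad t=\beta\tilde w_0,\qquad D=\sum_{i\text{ selected}}(m_i-\tau)_+.$$

A selected instance has $y_ix_i^T\tilde w=t+\alpha_i$. The optimality conditions therefore give $\alpha_i\le(m_i-t)_+$, with $\alpha_i>0$ whenever $m_i>t$.

Suppose $t\ge\tau$. Then $2t>1+\epsilon$, so unselected instances have $\alpha_i=0$. It follows that

$$2\varphi\le t/\beta^2=\sum_{i\text{ selected}}\alpha_i\le D.$$

Hence $D<2\varphi$ implies $t<\tau$. In that case each selected index $i\le k2^j$ contributes $s-1$ nonzero weights.

Summation by parts gives

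$$\mathbb ED=\frac1J\sum_{i<\ell}i\,(m_i-m_{i+1})\sum_{1\le j\le J:\ k2^j>i}2^{-j}\le\frac{2k}{J}\sum_{i<\ell}(m_i-m_{i+1})\le\frac{2k\epsilon}{J}\le\frac\varphi2.$$

So $\mathbb P(D\ge2\varphi)\le1/4$. Given $j$, the number of selected indices $i\le k2^j$ is binomial with mean $k$. A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980), so this number is at least $k$ with probability at least $1/2$. Thus $\mathrm{nnz}(\tilde w)\ge(s-1)k$ with probability at least $1/4$. ∎
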